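\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
Robust IMMPC: A Direct Convergence Proof in the Convex Setting
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Robust Internal Model MPC, due to Br\"andle and Allg\"ower, regulates the output of a constrained linear system under both modeled and merely bounded disturbances.
We give a direct, self-contained proof of their theorem on recursive feasibility, constraint satisfaction, and convergence.
It tests first-order optimality in two directions and needs neither observability nor an argument by contradiction.
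We use three conditions that the original statement omits: the constraints and the tube are convex, all modes of the signal generator lie on the unit circle, and the system matrix and the weight on the state increments have no common null vector.
Examples show that the statement can be false or undefined without them.
The exception is convexity of the tube, whose necessity we leave open.
\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) enforces constraints by planning with a model, so its guarantees depend on how that model treats disturbances.
Bounded disturbances can be confined to a tube around a nominal trajectory \cite{Mayne2005}.
Disturbances with known dynamics can be removed from the output by an internal model \cite{Francis1976}.
If the constraints rule out the desired output, artificial references let the controller settle for the best admissible one \cite{Limon2008,Limon2010}.
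For constant signals, these three tools were combined in \cite{Betti2013}.
Internal Model MPC (IMMPC) \cite{BA2025} admits more general signal generators.
Its robust version \cite{BA2026} adds a tube and interpolates between the measured and the predicted disturbance, a device taken from stochastic MPC \cite{Schlueter2022,KZ2022}.

The guarantees of robust IMMPC are collected in \cite[Theorem~2]{BA2026}.
The convergence proof there follows \cite{Limon2008,BA2025}.
It shows that the first stage cost vanishes, appeals to observability, and then excludes a suboptimal limit by contradiction, using a cost bound from the earlier papers.
Completing this route takes more work.
The nominal state is chosen anew at every step, so its values do not form a trajectory to which observability applies.
The contradiction is derived only at an exactly converged state.
Finally, when the interpolation is penalized, the shifted solution is paired with the previous interpolation variable, and this pair is in general infeasible.

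In this work, we argue from first-order optimality instead.
In the direction of the shifted solution, it shows that consecutive optimal solutions are nearly shifts of each other.
As $N$ shifts erase a tracking error of length $N$, this controls the error along the whole horizon.
In the direction of the best reference, it bounds the distance to that reference by the tracking error.
These two estimates give both convergence statements.

We prove all five claims of \cite[Theorem~2]{BA2026} under Assumption~\ref{ass}, which asks for convex constraints and a convex tube, generator modes on the unit circle, and $\ker A\cap\ker Q_{\Delta x}=\{0\}$.
This assumption is not printed in \cite{BA2026}, but the theorem does not hold as printed, see Section~\ref{sec:ex}.
We also correct a sign and a time index in the formula for one disturbance set, see Section~\ref{sec:rpi}.
On the other hand, we allow a shorter horizon and drop both observability and one hypothesis of the robustness claim.

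The tube argument below is that of \cite{Mayne2005,BA2026}, and treating a jump of the modeled disturbance as a bounded disturbance is an idea of \cite{BA2026}.
Moving the artificial reference along a segment goes back to \cite{Limon2008}.
Lemma~\ref{lem:offset} is a relative of the bounds in \cite{Soloperto2023} and \cite[Lemma~2]{Koehler2023}; the latter is proved by contradiction for positive definite stage costs.
The projection inequality \eqref{eq:proj} is classical, and bounds of this type are common for the offset cost, see, e.g., \cite{Koehler2020}.
Here we apply it to the full cost.

\emph{Notation}
We write $(a,b)$ for stacked vectors, $f([t_1,t_2])$ for $(f(t_1),f(t_1-1),\ldots,f(t_2))$, and $\|x\|_Q^2$ for $x^\top Qx$.
The symbols $\oplus$ and $\ominus$ stand for Minkowski sum and Pontryagin difference.
The letter $c$ denotes positive constants that do not depend on time and may change between occurrences.

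\section{Setup}
The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+v_x(t)+w_x(t),\\
e(t)&=Cx(t)+v_e(t)+w_e(t),
\end{aligned}
\end{equation}
with $x(t)\in\mathbb{R}^n$ and $(A,B)$ controllable.
State and input have to stay in compact sets $\mathbb{X}$ and $\mathbb{U}$.
For $p(z)=\sum_{i=0}^{n_p}p_iz^{-i}$ with $p_0=1$ and $p_{n_p}\neq0$, let
\[
\Delta f(t)=\textstyle\sum_{i=0}^{n_p}p_if(t-i).
\]
The generator $p$ is stable, i.e., solutions of $\Delta f=0$ stay bounded as $t\to\infty$.
The disturbance $v(t)=(v_x(t),v_e(t+1))$ satisfies $\Delta v=0$.
The disturbance $w(t)=(w_x(t),w_e(t+1))$ lies in $\mathbb{W}=\mathbb{W}_x\times\mathbb{W}_e$, a compact neighborhood of the origin.
We set $\mathbf{v}(t)=v([t-1,t-n_p])$ and define $\mathbf{w}(t)$ likewise.
Then $\mathbf{v}(t+1)=S\mathbf{v}(t)$ for a block companion matrix $S$ of $p$.

As in \cite{BA2026}, the regulation problem is well-posed.
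We use only the uniqueness part: if $v=w=0$, the only trajectory of \eqref{eq:plant} with $e=0$, $\Delta x=0$, and $\Delta u=0$ is zero.
The conditions we add involve the tube $\mathbb{S}$ and the weight $Q_{\Delta x}$ of Section~\ref{sec:mpc}.

\begin{assumption}\label{ass}
\mbox{}
\begin{enumerate}[label=(A\arabic*)]
\item The sets $\mathbb{X}$, $\mathbb{U}$, and $\mathbb{S}$ are convex.
\item All roots of $p$ lie on the unit circle.
\item $\ker A\cap\ker Q_{\Delta x}=\{0\}$.
\end{enumerate}
\end{assumption}

The predecessor \cite{BA2025} explicitly assumes convex constraints and excludes modes inside the unit circle.
Condition (A3) holds whenever $A$ is invertible or $Q_{\Delta x}\succ0$.
By stability and (A2), the roots of $p$ are simple and of modulus one.
Hence any matrix annihilated by the polynomial $z^{n_p}p(z)$, such as $S$, has bounded positive and negative powers.

\section{MPC}\label{sec:mpc}
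Sections~\ref{sec:model}--\ref{sec:rpi} recall the ingredients of the scheme in \cite{BA2026}.
Section~\ref{sec:robust} states the controller and proves its properties.
Throughout, Assumption~\ref{ass} holds and the horizon satisfies $N\geq n+n_p$.

\subsection{Model}\label{sec:model}
The extended state is
\[
\xi(t)=\begin{bmatrix}\Delta x(t)\\ e([t,t-n_p+1])\\ x([t,t-n_p+1])\\ u([t-1,t-n_p])\end{bmatrix}\in\mathbb{R}^{n_\xi}.
\]
The matrices $C_{\Delta x}$, $C_x$, $C_e$, $C_u$, and $M_e$ extract $\Delta x(t)$, $x(t)$, $e(t)$, $u(t-1)$, and the whole output block.
Storing $\Delta x(t)$ amounts to storing $x(t-n_p)$, so $\xi(t)$ is just a window of signal values.
It determines the past values $T_v\xi(t)=\rho([t-1,t-n_p])$ of the residual
\[
\rho(t)=\begin{bmatrix}x(t+1)-Ax(t)-Bu(t)\\ e(t+1)-Cx(t+1)\end{bmatrix}.
\]
Along the plant, $\rho=v+w$ and $T_v\xi(t)=\mathbf{v}(t)+\mathbf{w}(t)$.

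The prediction model $\xi_{k+1}=A_\xi\xi_k+B_\xi\Delta u_k$ extends a window by the rules $\Delta x_{k+1}=A\Delta x_k+B\Delta u_k$ and $\Delta e_{k+1}=C\Delta x_{k+1}$.
These rules say exactly that $\Delta\rho_k=0$.
A prediction is thus a trajectory of the plant whose total disturbance is generated by $p$, and $T_v\xi_k=S^kT_v\xi_0$.

A \emph{reference} is an element of $\mathcal{R}=\ker C_{\Delta x}$.
This subspace is invariant under $A_\xi$, and we denote the restriction by $\Phi$.
All signals along $\Phi^ka$, $a\in\mathcal{R}$, are annihilated by $\Delta$, so the powers $\Phi^k$, $k\in\mathbb{Z}$, are bounded.

A \emph{plan} $z$ is a prediction $(\xi_k,\Delta u_k)_{k\geq0}$ together with a reference $a$ such that $\xi_k=\Phi^ka$ and $\Delta u_k=0$ for $k\geq N$.
A plan is determined by $\xi_0$ and $u_0,\ldots,u_{N-1}$.
Plans therefore form a finite-dimensional vector space, on which we fix a norm.
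We write $[a]$ for the plan with $\xi_k=\Phi^ka$ for all $k\geq0$.

\begin{lemma}\label{lem:steer}
Let $a\in\mathcal{R}$.
If a prediction starting at $\xi$ satisfies $\xi_k-\Phi^ka\to0$, then $T_v\xi=T_va$.
Conversely, if $T_v\xi=T_va$, there is a plan with initial state $\xi$ and reference $a$ that depends linearly on $(\xi,a)$.
\end{lemma}
\begin{proof}
In the first case, $S^kT_v(\xi-a)\to0$, and $S^{-k}$ is bounded.
In the second, prediction and reference have the same residuals, so their difference obeys the undisturbed plant.
Steer its state to zero in $n$ steps, with inputs linear in the initial difference, and apply zero input afterwards.
The windows then agree from step $n+n_p$ on.
\end{proof}

\subsection{Stabilizing Controller}
Let $L\xi=(C_{\Delta x}\xi,M_e\xi)$.
The feedback $u=K\xi$ is defined by $\Delta u=[K_x,K_e]L\xi$.
Applied to the prediction model, it gives $L\xi_{k+1}=A_LL\xi_k$ for a matrix $A_L$.
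It has the realization
\begin{align*}
x_{\mathrm c}(t+1)&=A_{\mathrm c}x_{\mathrm c}(t)+B_{\mathrm c}e(t),\\
u(t)&=C_{\mathrm c}x_{\mathrm c}(t)+D_{\mathrm c}e(t)+K_xx(t),
\end{align*}
with $x_{\mathrm c}=T_{\mathrm c}\xi$.
Up to a choice of coordinates, $A_{\mathrm c}$ is a block companion matrix of $p$ and $C_{\mathrm c}=[I,0,\ldots,0]$.
With $T_0\xi=(x,x_{\mathrm c})$, any signals with $u(t)=K\xi(t)$ satisfy
\begin{equation}\label{eq:loop}
T_0\xi(t+1)=A_KT_0\xi(t)+Ed(t),
\end{equation}
where $d(t)=(x(t+1)-Ax(t)-Bu(t),\,e(t)-Cx(t))$ and
\[
A_K=\begin{bmatrix}A+B(K_x+D_{\mathrm c}C)&BC_{\mathrm c}\\ B_{\mathrm c}C&A_{\mathrm c}\end{bmatrix}\!,\;
E=\begin{bmatrix}I&BD_{\mathrm c}\\0&B_{\mathrm c}\end{bmatrix}\!.
\]
As in \cite{BA2026}, the feedback is stabilizing, i.e., $A_L$ and $A_K$ are Schur, and $T\xi=(T_0\xi,T_v\xi)$ is a state transformation, i.e., $T$ is invertible.

\subsection{RPI-set}\label{sec:rpi}
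Let $\mathbb{V}$ be convex with $\mathbb{W}^{n_p}\subseteq\mathbb{V}$ and $S\mathbb{V}\subseteq\mathbb{V}$.
Let $H$ be the matrix with $H\mathbf{v}(t)=(v_x(t),v_e(t))$ whenever $\Delta v=0$.
The set $\mathbb{V}_1$ contains all possible differences between true and nominal disturbance, that is, $-H\mathbb{V}\subseteq\mathbb{V}_1$.
This is the meaning given to it in \cite{BA2026}.
The formula $\mathbb{V}_1=[I,0,\ldots,0]\mathbb{V}$ printed there ignores the sign and the time offset between $v_x$ and $v_e$.
It is a valid choice if, for example, $\mathbb{V}$ is symmetric and the product of its state and output parts.

The set $\mathbb{D}=\mathbb{W}\oplus\mathbb{V}_1$ contains $\mathbb{W}$.
The tube $\mathbb{S}$ is a nonempty compact robust positively invariant (RPI) set, i.e., $A_K\mathbb{S}\oplus E\mathbb{D}\subseteq\mathbb{S}$.
Fix $\sigma>1$ and put
\begin{align*}
\mathbb{S}_x&=[I,0]\mathbb{S},\quad
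\mathbb{S}_u=[K_x+D_{\mathrm c}C,C_{\mathrm c}]\mathbb{S}\oplus[0,D_{\mathrm c}]\mathbb{D},\\
\mathbb{Y}&=(\mathbb{X}\ominus\mathbb{S}_x)\times(\mathbb{U}\ominus\mathbb{S}_u),\\
\mathbb{Y}_\sigma&=(\mathbb{X}\ominus\sigma\mathbb{S}_x)\times(\mathbb{U}\ominus\sigma\mathbb{S}_u).
\end{align*}
The last two sets are compact and convex.
We verify the margin between them, which \cite{BA2026} uses without proof.

\begin{lemma}\label{lem:margin}
The origin is interior to $\mathbb{S}$, and $\mathbb{Y}_\sigma\oplus\mathbb{B}\subseteq\mathbb{Y}$ for some ball $\mathbb{B}$ around the origin.
\end{lemma}
\begin{proof}
Every bounded solution of $s(t+1)=A_Ks(t)+Ed(t)$ on $\mathbb{Z}$ with $d(t)\in\mathbb{D}$ lies in $\mathbb{S}$, since it is a limit of solutions started in $\mathbb{S}$ ever earlier.
Thus $0\in\mathbb{S}$, and so $(x,0)=E(x,0)\in\mathbb{S}$ for small $x$.
The solution $s(t)=(0,A_{\mathrm c}^tx_{\mathrm c})$, $d(t)=(-BC_{\mathrm c}A_{\mathrm c}^tx_{\mathrm c},0)$ shows that $(0,x_{\mathrm c})\in\mathbb{S}$ for small $x_{\mathrm c}$.
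By convexity, the origin is interior to $\mathbb{S}$, and hence to $\mathbb{S}_x\times\mathbb{S}_u$.
Finally, convexity of $\mathbb{X}$ and $\mathbb{U}$ gives $\mathbb{Y}_\sigma\oplus(\sigma-1)(\mathbb{S}_x\times\mathbb{S}_u)\subseteq\mathbb{Y}$.
\end{proof}

\subsection{Robust MPC}\label{sec:robust}
The artificial references form the closed convex set
\[
\mathcal{Z}_{\mathrm a}=\{a\in\mathcal{R}\mid(C_x\Phi^ka,C_u\Phi^ka)\in\mathbb{Y}_\sigma\ \ \forall k\geq0\},
\]
with slices $\mathcal{Z}(\nu)=\{a\in\mathcal{Z}_{\mathrm a}\mid T_va=\nu\}$.
The offset cost is $|a|^2=\|M_ea\|_P^2$, where $P\succ0$ is chosen such that $|\Phi a|\leq|a|$ on $\mathcal{R}$.
We denote its bilinear form by $\langle\cdot,\cdot\rangle$.
The optimal reachable reference $\xi^{\mathrm d}(\xi)$ minimizes $|a|$ over those $a\in\mathcal{Z}_{\mathrm a}$ for which some prediction starting at $\xi$ satisfies $\xi_k-\Phi^ka\to0$.

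Given weights $Q_{\Delta x}\succeq0$, $Q_e\succ0$, and $R\succ0$, the tracking error of a plan is $y(z)=(y_0,\ldots,y_{N-1})$ with
\[
y_k=\big(Q_{\Delta x}^{1/2}\Delta x_k,\ Q_e^{1/2}C_e(\xi_k-\Phi^ka),\ R^{1/2}\Delta u_k\big).
\]
Thus $\|y_k\|^2$ is the stage cost of \cite{BA2026}, and
\[
F(z)=\|y(z)\|^2+|a|^2
\]
is a positive semidefinite quadratic form on plans.
A plan is \emph{admissible} if $a\in\mathcal{Z}_{\mathrm a}$ and $(x_k,u_k)\in\mathbb{Y}$ for $0\leq k\leq N$.
For $\lambda\geq0$, the problem $J^*(\xi(t),\bar{\mathbf{v}}(t))$ of \cite{BA2026} reads
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{z,\tau}\quad&F(z)+\lambda\tau^2\\
\text{s.t.}\quad&z\text{ admissible},\quad\tau\in[0,1],\\
&T_v\xi_0=\tau\bar{\mathbf{v}}(t)+(1-\tau)T_v\xi(t),\\
&T_0(\xi(t)-\xi_0)\in\mathbb{S}.
\end{aligned}
\end{equation}
Its feasible set is convex and compact.
Let $(z^*(t),\tau^*(t))$ be any minimizer, and mark its components by a star.
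The controller is
\begin{equation}\label{eq:law}
\begin{aligned}
u(t)&=u_0^*(t)+K(\xi(t)-\xi_0^*(t)),\\
\bar{\mathbf{v}}(t+1)&=T_v\xi_1^*(t).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:cost}
\mbox{}
\begin{enumerate}[a)]
\item $\Phi\mathcal{Z}(\nu)=\mathcal{Z}(S\nu)$, and $|\Phi a|=|a|$ on $\mathcal{R}$.
\item $|\cdot|$ is a norm on $\mathcal{R}\cap\ker T_v$. If $\mathcal{Z}(T_v\xi)$ is nonempty, $\xi^{\mathrm d}(\xi)$ is the unique minimizer of $|\cdot|$ on it.
\item Every plan $z$ with reference $a$ satisfies $\|z-[a]\|\leq c\|y(z)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) As all powers of $\Phi$ are bounded, $\Phi^{k_j}\to I$ for some $k_j\to\infty$.
So $\Phi^{-1}=\lim\Phi^{k_j-1}$, like $\Phi$, maps $\mathcal{Z}_{\mathrm a}$ into itself and does not increase $|\cdot|$.

b) The first claim restates well-posedness.
The second follows from it and Lemma~\ref{lem:steer}.

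c) By linearity, it suffices to show that $y(z)=0$ implies $z=[a]$.
If $y(z)=0$, then $\Delta u_k=0$, $Q_{\Delta x}\Delta x_k=0$, and $A\Delta x_k=\Delta x_{k+1}$.
Going backwards from $\Delta x_N=0$, (A3) gives $\Delta x_0=0$.
Hence $\Phi^N\xi_0=\xi_N=\Phi^Na$ and $\xi_0=a$.
\end{proof}

If $\zeta^*$ minimizes a positive semidefinite quadratic form $f$ over a convex set containing $\zeta$, then
\begin{equation}\label{eq:proj}
f(\zeta^*)+f(\zeta-\zeta^*)\leq f(\zeta).
\end{equation}
Indeed, the right side minus the left is the derivative of $f$ at $\zeta^*$ in the direction $\zeta-\zeta^*$.
We first test optimality in the direction of the best reference.

\begin{lemma}\label{lem:offset}
There are $\kappa,c>0$ such that every minimizer $(z,\tau)$ of \eqref{eq:mpc} with $\|y(z)\|\leq\kappa$ satisfies
\begin{align*}
\|\xi_0-\xi^{\mathrm d}(\xi_0)\|&\leq c\|y(z)\|,\\
F(z)-|\xi^{\mathrm d}(\xi_0)|^2&\leq c\|y(z)\|^2.
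\end{align*}
\end{lemma}
\begin{proof}
Let $a$ be the reference of $z$, let $b=\xi^{\mathrm d}(\xi_0)$, and put $g=|a|^2-|b|^2$.
Both references lie in $\mathcal{Z}(T_v\xi_0)$, so $|a-b|^2\leq g$ by \eqref{eq:proj}.
Lemma~\ref{lem:steer} provides a plan $h$ with initial state $0$ and reference $b-a$, and $\|y(h)\|\leq c|a-b|$ by Lemma~\ref{lem:cost}\,b).
For small $\kappa$, Lemmas~\ref{lem:margin} and \ref{lem:cost}\,c) place all $(x_k,u_k)$ of $z$ in the interior of $\mathbb{Y}$.
Hence $(z+\theta h,\tau)$ is feasible for small $\theta>0$, and the derivative of the cost at $\theta=0$ is nonnegative.
This is the second inequality in
\[
g\leq2\langle a,a-b\rangle\leq2y(z)^\top y(h)\leq c\|y(z)\|\sqrt g.
\]
Thus $|a-b|^2\leq g\leq c\|y(z)\|^2$.
Both claims follow, the first by Lemma~\ref{lem:cost}\,b) and c).
\end{proof}

\begin{theorem}\label{thm}
In the setting above, let Assumption~\ref{ass} hold and let $N\geq n+n_p$.
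Let $\xi(0)$ be recorded from \eqref{eq:plant}, let $\bar{\mathbf{v}}(0)\in\mathbf{v}(0)\oplus\mathbb{V}$, and let \eqref{eq:mpc} be feasible at $t=0$.
For every choice of minimizers, the closed loop \eqref{eq:plant}, \eqref{eq:law} has the following properties.
\begin{enumerate}[i)]
\item Problem \eqref{eq:mpc} is feasible for all $t\geq0$.
\item $x(t)\in\mathbb{X}$ and $u(t)\in\mathbb{U}$ for all $t\geq0$.
\item If $\lambda=0$, then $\xi_0^*(t)-\xi^{\mathrm d}(\xi_0^*(t))\to0$.
\item If $\lambda\geq0$ and $\Delta w(t)=0$ for all large $t$, then $\xi_0^*(t)-\xi^{\mathrm d}(\xi_0^*(t))\to0$ and $e(t)-C_e\xi^{\mathrm d}(\xi_0^*(t))\to0$.
\item Let $w(t)\in\sigma_1\mathbb{W}$ for $t\geq0$, where $\sigma_1\in[0,1)$. There is an $\epsilon>0$ such that i)--iv) remain true if $\Delta v=0$ fails at one time $t_0\geq0$, with $\|\Delta v(t_0)\|<\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
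Write $\nu(t)=T_v\xi_0^*(t)$, $s(t)=T_0(\xi(t)-\xi_0^*(t))\in\mathbb{S}$, $y(t)=y(z^*(t))$, and $F(t)=F(z^*(t))$.
Let $z^\circ(t)$ be the plan $z^*(t)$ shifted by one step.
It has initial state $\xi_1^*(t)$ and reference $\Phi a^*(t)$, and it is admissible because $\mathbb{Y}_\sigma\subseteq\mathbb{Y}$.

i), ii) Suppose that \eqref{eq:mpc} is feasible at $t$ and $\bar{\mathbf{v}}(t)\in\mathbf{v}(t)\oplus\mathbb{V}$.
This convex set also contains $T_v\xi(t)$, and hence $\nu(t)$.
Therefore $\bar{\mathbf{v}}(t+1)=S\nu(t)\in\mathbf{v}(t+1)\oplus\mathbb{V}$.
By \eqref{eq:law}, we may apply \eqref{eq:loop} to the difference between plant and plan:
\begin{equation}\label{eq:tube}
\begin{gathered}
T_0(\xi(t+1)-\xi_1^*(t))=A_Ks(t)+Ed(t)\in\mathbb{S},\\
d(t)=(w_x(t),w_e(t))+H(\mathbf{v}(t)-\nu(t))\in\mathbb{D}.
\end{gathered}
\end{equation}
So $(z^\circ(t),1)$ is feasible at $t+1$, and i) follows by induction.
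Moreover, $s(t)\in\mathbb{S}$ and $d(t)\in\mathbb{D}$ give $x(t)-x_0^*(t)\in\mathbb{S}_x$ and $u(t)-u_0^*(t)\in\mathbb{S}_u$, which proves ii).

iii) Put $D(t)=F(z^*(t+1)-z^\circ(t))$.
Apply \eqref{eq:proj} at time $t+1$ to the candidate $(z^\circ(t),1)$.
Since $F(z^\circ(t))\leq F(t)$, we obtain for any $\lambda\geq0$
\begin{equation}\label{eq:descent}
F(t+1)+D(t)\leq F(t)+\lambda\big(1-\tau^*(t+1)^2\big).
\end{equation}
Next, $y(z^\circ(t))=\Sigma y(t)$, where $\Sigma$ deletes the first block and appends a zero block.
Hence $\|y(t+1)-\Sigma y(t)\|^2\leq D(t)$.
As $\|\Sigma\|\leq1$ and $\Sigma^N=0$, telescoping and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:shift}
\|y(t+N)\|^2\leq N\sum_{j=0}^{N-1}D(t+j).
\end{equation}
If $\lambda=0$, then $D$ is summable by \eqref{eq:descent}.
So $y(t)\to0$, and Lemma~\ref{lem:offset} proves iii).

iv) After shifting time, $\Delta w(t)=0$ for $t\geq0$, so the plant obeys the prediction model.
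With $\mu=T_v\xi(0)$ and $q=\bar{\mathbf{v}}(0)-\mu$, induction gives
\[
T_v\xi(t)=S^t\mu,\qquad\nu(t)=S^t(\mu+\pi_tq),
\]
where $\pi_t=\prod_{j=0}^t\tau^*(j)$ is nonincreasing.
By ii), $\xi(t)$ is bounded.
Hence so are $T\xi_0^*(t)$ and, as the planned inputs are bounded, $z^*(t)$.

\emph{Step 1: The penalty on $\tau$ is negligible.}
We claim that
\begin{equation}\label{eq:almost}
F(t+1)+D(t)\leq F(t)+o(1).
\end{equation}
If $\lim\pi_t>0$, then $\tau^*(t)\to1$, and \eqref{eq:descent} suffices.
If $\pi_t\to0$, we find a candidate near $z^\circ(t)$ with $\tau=0$.
The sequence $\Phi^{-t}a^*(t)\in\mathcal{Z}(\mu+\pi_tq)$ is bounded, and its cluster points lie in $\mathcal{Z}(\mu)$.
Applying $\Phi^{t+1}$, we get $\beta_t\to0$ with $\Phi a^*(t)+\beta_t\in\mathcal{Z}(S^{t+1}\mu)$.
Choose $\theta_t\in(0,1]$ with $\theta_t\to0$ and $\beta_t/\theta_t\to0$, and set
\[
z'=(1-\theta_t)z^\circ(t)+\theta_t\big[\Phi a^*(t)+\beta_t/\theta_t\big].
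\]
Then $z'-z^\circ(t)\to0$.
The reference of $z'$ is $\Phi a^*(t)+\beta_t$, so $T_v\xi_0'=T_v\xi(t+1)$.
By Lemma~\ref{lem:margin} and convexity of $\mathbb{Y}$, the plan $z'$ is admissible for large $t$.

Since $T$ is invertible, we can reset $T_{\mathrm c}\xi_0'$ to $T_{\mathrm c}\xi_1^*(t)$ while keeping $x_0'$, $T_v\xi_0'$, and $u_k'$ for $k\geq0$.
This change tends to zero and affects no $x_k'$ or $e_k'$ with $k\geq0$, so $z'$ remains a plan with all the properties just listed.
Now \eqref{eq:tube} gives
\[
T_0(\xi(t+1)-\xi_0')=A_Ks(t)+E\big(d(t)+(x_1^*(t)-x_0',0)\big).
\]
Here $d(t)=-\pi_tHS^tq$, so the vector multiplying $E$ tends to zero and eventually lies in $\mathbb{D}$.
Then $(z',0)$ is feasible at $t+1$.
Applying \eqref{eq:proj} to it gives \eqref{eq:almost}, because $F$ is uniformly continuous on bounded sets.

\emph{Step 2: The nominal state.}
By Lemma~\ref{lem:cost}\,a) and b), $|\xi^{\mathrm d}(\xi_0^*(t))|^2=\varphi(\pi_t)$ with the convex function
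\[
\varphi(\pi)=\min\{|a|^2\mid a\in\mathcal{Z}(\mu+\pi q)\}.
\]
As $\pi_t$ is monotone, the bounded sequence $\varphi(\pi_t)$ is eventually monotone and converges.
The excess cost $G(t)=F(t)-\varphi(\pi_t)$ satisfies $\|y(t)\|^2\leq G(t)\leq c\|y(t)\|^2$.
The upper bound follows from Lemma~\ref{lem:offset} if $\|y(t)\|\leq\kappa$, and from boundedness of $G$ otherwise.
Summing \eqref{eq:almost} over $N$ steps and using \eqref{eq:shift} yields
\[
\Big(1+\frac1{cN}\Big)G(t+N)\leq G(t)+o(1).
\]
Taking upper limits shows $G(t)\to0$.
So $y(t)\to0$, and Lemma~\ref{lem:offset} gives the first limit.

\emph{Step 3: The output.}
Now $F(t)$ converges, so $D(t)\to0$ by \eqref{eq:almost}.
Every plan satisfies $\|L\xi_0\|^2\leq cF(z)$, by Lemma~\ref{lem:cost}\,c) and $La=(0,M_ea)$.
Hence $L(\xi_0^*(t+1)-\xi_1^*(t))\to0$.
By \eqref{eq:law}, the error $\chi(t)=L(\xi(t)-\xi_0^*(t))$ therefore obeys $\chi(t+1)=A_L\chi(t)+o(1)$ and tends to zero.
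One of its blocks is $e(t)-C_e\xi_0^*(t)$, which gives the second limit.

v) By convexity of $\mathbb{V}$, $\mathbb{S}$, and $\mathbb{U}$, replacing $\mathbb{W}$ by its convex hull preserves all hypotheses and leaves \eqref{eq:mpc} unchanged.
So let $\mathbb{W}$ be convex.
The jump adds $\gamma(t-t_0)\Delta v(t_0)$ to $v(t)$, where $\gamma$ is the causal impulse response of $1/p$.
Since $\gamma$ is bounded, this term lies in $(1-\sigma_1)\mathbb{W}$ for small $\epsilon$.
Count it as part of $w$.
Then $\Delta v=0$ and $w(t)\in\mathbb{W}$ hold again, and $\Delta w$ has changed only at $t_0$.
Thus i)--iv) apply.
\end{proof}

Compared with \cite[Theorem~2]{BA2026}, the condition $N>n_\xi$ is relaxed to $N\geq n+n_p$, and observability of $(A,C)$ is not used.
Part iv) includes $\lambda=0$, and v) does not need the hypothesis $\bar{\mathbf{v}}(t_0)\in\mathbf{v}(t_0)\oplus\sigma_2\mathbb{V}$ with $\sigma_2<1$.
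Parts i) and ii) use Assumption~\ref{ass} only through the inclusion $\mathbb{Y}_\sigma\subseteq\mathbb{Y}$.

\section{Examples}\label{sec:ex}
This section explains why Assumption~\ref{ass} was added.
In all examples, $w=0$ and $\bar{\mathbf{v}}(0)=\mathbf{v}(0)$.

\emph{Condition (A1).}
Take $A=B=C=1$, $p(z)=1-z^{-1}$, $v=0$, $\mathbb{U}=[-1,1]$, and $\mathbb{X}=[-1,1]\cup[4,6]$, with small disturbance sets and a small tube.
Starting at rest at $x=5$, the plant can never cross the gap in $\mathbb{X}$.
However, $\xi^{\mathrm d}=0$, because its definition puts no constraints on the transient.
So iii) and iv) fail.
We do not know whether convexity of $\mathbb{S}$ is needed.
It costs nothing in the design: for convex constraints, the convex hull of an RPI-set is an RPI-set with the same $\mathbb{Y}$ and $\mathbb{Y}_\sigma$.

\emph{Condition (A2).}
Let $p(z)=(1-z^{-1})(1-\tfrac12z^{-1})$, and let the origin be interior to $\mathbb{Y}_\sigma$.
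For every small $\delta$, the reference with $x_k=0$, $e_k=0$, and $u_k=2^{-k}\delta$ lies in $\mathcal{Z}_{\mathrm a}$, has zero offset cost, and is approached by the zero prediction.
So the minimizer $\xi^{\mathrm d}(0)$ in iii) and iv) is not well-defined.

\emph{Condition (A3).}
Suppose that (A1) and (A2) hold and $\mathcal{Z}_{\mathrm a}\neq\emptyset$.
Whenever (A3) fails, iii) and iv) fail for some initial state and some choice of minimizers.
To see this, take a small $\delta\neq0$ in $\ker A\cap\ker Q_{\Delta x}$, and let $\eta$ be the extended state with first block $\delta$ and all others zero.
Then $A_\xi\eta=0$ and $T_v\eta=0$.
Start the plant at a reference $a$ with $a=\xi^{\mathrm d}(a)$.
At time $t$, choose $\tau=0$ and the plan with $\xi_0=\Phi^ta+\eta$, $\Delta u_k=0$, and reference $\Phi^ta$.
By \eqref{eq:tube}, $s(0)=-T_0\eta$ and $s(t+1)=A_Ks(t)-T_0\eta$.
So $s(t)$ stays in $\mathbb{S}$ by Lemma~\ref{lem:margin}, and the plan is feasible.
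Its cost is $|a|^2$, the least possible by Lemma~\ref{lem:cost}\,a) and b), which do not use (A3).
Yet $\xi_0^*(t)-\xi^{\mathrm d}(\xi_0^*(t))=\eta$ for all $t$.
An instance allowed by \cite{BA2026} is $A=0$, $B=C=1$, $p(z)=1-z^{-1}$, $Q_{\Delta x}=0$, and $K_x=K_e=-\tfrac12$.
For $a=0$, its output tends to $\delta$ instead of zero.

\section{Conclusion}
Under Assumption~\ref{ass}, convergence of robust IMMPC follows from testing optimality against the shifted plan and against a move toward the best reference.
The first test controls the tracking error along the horizon, and the second turns this into a bound on the distance to the optimal reachable reference.
Whether the convergence claims also hold for non-convex tubes is not settled here.

\end{document}
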